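# Learning to Select Intermittently Available Clients Costs Θ(log N) Selections per Client

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated server facing intermittent client availability and time-varying communication constraints must learn how often to select each client. Ribero, Vikalo and de Veciana showed that their algorithm F3AST approaches, in the limit, the participation rate that minimizes a bound on the sampling variance. We determine the cost of this learning. We measure it by the number of extra selections each client would need, after $T$ rounds, to match a server that knows the system statistics. Consider $N$ equally weighted clients, at most $K$ selections per round, and mixing time $\tau$. Under cardinality constraints, and more generally under matroid constraints, the minimax cost is
$$\Theta\big(\tau\log\min\{N,\;KT/(\tau N)\}\big).$$
The lower bound holds for every policy, even with independent clients. F3AST attains it under arbitrary correlation between clients. The cost therefore stops growing with $T$, whereas the known tight rate for general opportunistic scheduling carries a factor $\log T$. We also construct non-matroid constraints under which every policy incurs a cost of $\Omega(N)$.

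## 1 Introduction

In federated learning (FL), a server trains a model by collecting updates from a few clients in each round [2]. The server controls neither which clients are online nor how many the network can carry. Ribero, Vikalo and de Veciana [1] describe these restrictions by a region $\mathcal R$ of achievable participation rates. They seek the rate $\mathbf r^*\in\mathcal R$ that minimizes the variance proxy $H(\mathbf r)=\sum_k p_k^2/r_k$, where $p_k$ is the weight of client $k$. Their algorithm F3AST does not know $\mathcal R$, yet its rate approaches $\mathbf r^*$ as its smoothing parameter $\beta$ vanishes [1, Theorem 3.3].

That theorem gives no speed of convergence. It leaves open how much is lost while learning, and whether another policy could lose much less. F3AST remembers only whom it selected, while a competitor could fit a model to all the availability it has observed.

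A small example shows where the loss arises. Two equally weighted clients are available independently with probabilities $0.1$ and $0.2$, and one can be selected per round. Giving priority to the rarer client is optimal, with rates $(0.1,0.18)$ and $H\approx3.89$. The opposite priority gives $(0.08,0.2)$ and $H\approx4.38$. Until the server knows which client is rarer, it wastes opportunities that it cannot recover.

With $N$ clients, a whole ranking must be learned. Clients far apart in the ranking are costly to confuse but quickly told apart. Close clients are cheap to confuse but stay confused for longer. We show that each of the $\log N$ scales of distance can impose the same cost, and that no system with matroid constraints is harder than this.

**Main contribution: The minimax cost of learning to select clients.** Theorem 3.2 shows that every policy falls behind by $\Omega(\tau\log\min\{N,KT/(\tau N)\})$ selections per client on some system. Theorem 3.3 shows that F3AST with $\beta=O(1/T)$, the tuning used in [1], never falls further behind than that, up to a universal constant. This upper bound needs no lower bound on availability, no independence between clients, and no gap between the optimal rates. For the gap in $H$, the results give the rate $(\log N)/T$ at long horizons, in place of the rate $(\log T)/T$ that is optimal for general scheduling systems [4, 5].

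**A separation between types of communication constraints.** The model of [1] permits arbitrary families of feasible client sets. Theorem 3.5 shows that in this generality the cost can grow like $\log T$ until $T=2^{N/2}$, reaching $\Omega(N)$. The matroid hypothesis therefore cannot be dropped.

## 2 Background and Related Work

### 2.1 Federated learning

An FL system minimizes $\sum_k p_kF_k$, where $F_k$ is the loss of client $k$ and the weights $p_k>0$ sum to one. If client $k$ is selected at rate $r_k$, scaling its update by $p_k/r_k$ removes the bias. The variance bounds of [1] then involve either $\sum_k p_k^2/r_k$ or $\sum_k p_k/r_k$, depending on how availabilities are correlated. The second function is a multiple of the first with weights proportional to $\sqrt{p_k}$, so our results cover both.

**Client availability.** MIFA [6] and FedAU [7] handle unknown participation by changing the aggregation step, and they take the participating set as given. We study the choice of that set. Our bounds concern $H$, the objective of that choice, and not the training loss.

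### 2.2 Client sampling and scheduling

The selection rule of F3AST is the gradient scheduler analyzed by Stolyar [3]. The closest quantitative results are Neely's, for independent rounds and utilities with Lipschitz gradients. He proved a utility gap of $O(\beta+1/(\beta T))$ for a fixed smoothing parameter, and of $O((\log T)/T)$ for running averages [4]. He then proved a matching $\Omega((\log T)/T)$ converse [5]. That converse uses two users with a curved continuum of actions, so it does not apply to the selection of subsets.

Yang, Kumar and Kroer [8] obtain average regret $\widetilde O(1/T)$ for greedy allocation with generalized-mean welfare. Banerjee, Deo-Campo Vuong and Kleinberg [9] prove minimax optimality of water-filling against adversarial arrivals. Constant regret is known for linear rewards and finitely many request types, with constants that depend on the type distribution [10]. Our bound is uniform over distributions on exponentially many configurations.

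For a single fixed matroid and equal weights, the running-average rule is greedy base packing. Thorup [11] and later authors [12] bound its distance to the ideal loads. Harb, Quanrud and Chekuri [13] view it as a Frank–Wolfe method, whose generic analysis gives an objective gap of $O((\log T)/T)$.

Our proofs borrow several ideas. Greedy selection in a matroid depends only on the order of the scores [14], and Thorup's analysis combines this fact with exponential potentials. Our potential is an exponential mixture as in Vovk [15], controlled by a variance condition of the kind that yields fast learning rates [16]. Mixing over the clients' own parameters follows Robbins's compound decision idea [17]. The lower bounds accumulate estimation errors over time, as in [5]. To our knowledge, the saturation at $\log N$, its tightness, and the separation in Theorem 3.5 are new.

## 3 Methods

We define the cost of learning, state the lower bound, and then state the matching guarantee for F3AST. All proofs are in Appendix B. Logarithms are natural.

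### 3.1 Preliminaries

**Communication constraints and intermittent availability.** As in [1], the *configuration* $C_t$ is the family of client sets that may be selected in round $t$. We take it to be closed under subsets. A *policy* chooses $S_t\in C_t$ using $C_1,\dots,C_t$ and an independent random seed.

**Assumption 1.** The configurations form a stationary finite Markov chain with transition matrix $P$ and stationary law $\pi$. For an integer $\tau\ge1$,
$$P^\tau(C,C')\ge\tfrac12\pi(C')\qquad\text{for all states } C,C'.$$
Every feasible set has at most $K$ clients, and every client can be selected with positive probability.

Independent rounds have $\tau=1$. Every irreducible aperiodic chain has a finite $\tau$.

**Assumption 2.** Every configuration is the family of independent sets of a matroid.

The main example in [1] is
$$C_t=\{S\subseteq A_t:|S|\le K_t\},\tag{1}$$
where $A_t$ is the available set and $K_t$ is the budget. It satisfies Assumption 2 for every joint law of $(A_t,K_t)$. So do quotas on disjoint clusters of clients, and the requirement that selected clients be assigned distinct usable channels.

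**Participation rates.** A *static* policy draws $S_t$ from a distribution that depends only on $C_t$. The region $\mathcal R$ consists of the vectors $\mathbb E[\mathbf 1_{S_t}]$ of static policies, and $\mathbf r^*$ is the unique minimizer of $H$ on $\mathcal R$. The rate achieved by an arbitrary policy over $T$ rounds is
$$\bar{\mathbf r}=\frac1T\sum_{t=1}^T\mathbb E[\mathbf 1_{S_t}]\in\mathcal R.$$
Write $p_{\min}=\min_kp_k$ and $\omega_k=p_k/p_{\min}$.

**Definition 3.1.** The *participation deficit* of a policy is
$$D_T=\min\Big\{d\ge0:\ H\Big(\bar{\mathbf r}+\frac dT\boldsymbol\omega\Big)\le H(\mathbf r^*)\Big\}.$$

For equal weights, $D_T$ is the number of free selections each client must receive for the policy to match the optimum. A server that knows $\pi$ achieves $D_T=0$. Using expected rates, as in [5], thus isolates the cost of not knowing $\pi$.

### 3.2 A lower bound for all selection policies

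**Theorem 3.2.** Let $p_k=1/N$, let $1\le K\le N$, and suppose that
$$M:=\min\{N,\;KT/(\tau N)\}\ge256.$$
For every policy there is a system of the form (1), satisfying Assumption 1, on which
$$D_T\ge10^{-5}\,\tau\log M
\qquad\text{and}\qquad
\frac{H(\bar{\mathbf r})}{H(\mathbf r^*)}\ge1+10^{-5}\,\frac{\tau N\log M}{KT}.$$
In each round of this system, clients are available independently with probabilities in $[K/(8N),K/(4N)]$. The budget is independent of availability and uniform on $\{1,\dots,K\}$. Also, $\min_k r_k^*\ge K/(11N)$.

The policy may know everything about the system except which client has which availability probability. The case $\tau=1$ shows that the gap in $H$ cannot decay geometrically, uniformly over systems, even when the chain mixes in one step.

### 3.3 F3AST: Attaining the lower bound

We initialize F3AST at $\mathbf r(0)=\mathbf p$. For $0<\beta<1$, it performs
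$$S_t\in\arg\max_{S\in C_t}\sum_{k\in S}\frac{p_k^2}{r_k(t-1)^2},
\qquad
\mathbf r(t)=(1-\beta)\mathbf r(t-1)+\beta\mathbf 1_{S_t}.\tag{2}$$
Ties may be broken by any rule that does not use the future. We write $\beta=0$ for the running-average version, $\mathbf r(t)=(\mathbf p+\sum_{s\le t}\mathbf 1_{S_s})/(t+1)$. That version uses no knowledge of $T$, $\tau$ or $\pi$.

**Theorem 3.3.** Under Assumptions 1 and 2, for all weights $\mathbf p$, all $\beta\in[0,1)$ and all $T\ge1$, F3AST satisfies
$$D_T\le100\,(1+\beta T)\,\tau\left(1+\log\min\Big\{\frac1{p_{\min}},\ 1+\frac{p_{\min}KT}{\tau}\Big\}\right).$$

For equal weights and $\beta=O(1/T)$, this matches Theorem 3.2 in each of $N$, $K$, $T$ and $\tau$. The worst-case deficit grows logarithmically until $T\approx\tau N^2/K$ and remains of order $\tau\log N$ afterwards.

**Corollary 3.4.** In Theorem 3.3, let $p_k=1/N$, $\beta\le1/T$ and $\rho=\min_kr_k^*$. If $\rho T\ge32\tau\log N$, then
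$$\frac{H(\bar{\mathbf r})}{H(\mathbf r^*)}\le1+\frac{4D_T}{\rho T}.$$
Consequently, if $M\ge256$ and $KT\ge352\,\tau N\log N$, the minimax value of $H(\bar{\mathbf r})/H(\mathbf r^*)-1$ over such systems with $\rho\ge K/(11N)$ is
$$\Theta\Big(\frac{\tau N\log M}{KT}\Big).$$

### 3.4 General communication constraints

**Theorem 3.5.** Suppose only Assumption 1 is imposed.

(a) There is a policy, depending only on $\mathbf p$ and $\tau$, with
$$D_T\le12\tau+10\tau\log(1+p_{\min}KT/\tau)\qquad\text{for all }T.$$

(b) Let $p_k=1/N$, $N\ge100$ and $T\ge N^2$. For every policy there is a system with independent rounds and $K=N$ on which
$$D_T\ge10^{-5}\log\frac{\min\{T,2^{N/2}\}}{N^2}.$$

For independent rounds and $N^3\le T\le2^{N/2}$, the minimax deficit is therefore $\Theta(\log T)$ under general constraints and $\Theta(\log N)$ under matroid constraints. Each round of the example in (b) is either unconstrained or offers a choice between two access points, each covering a set of clients.

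## 4 Conclusion

For equally weighted clients under matroid constraints, no policy improves on the worst-case participation deficit of F3AST by more than a constant factor. Learning costs $\Theta(\tau\log N)$ selections per client, however long training continues. General constraints can raise this cost to $\Omega(N)$.

We have not determined whether the deficit under general constraints is bounded by a function of $N$ and $\tau$ alone. Periodic availability and the sharp dependence on very unequal weights also remain open.

## A Notation and Definitions

For a vector $w$ and a client set $S$, write $w(S)=\sum_{k\in S}w_k$. In the upper bounds we fix an intermediate horizon $n\le T$ and use the following symbols.

| Symbol | Definition |
|---|---|
| $X_k(t)$ | Indicator that $k\in S_t$ |
| $\theta_k$ | Normalized optimal rate $r_k^*/\omega_k$ |
| $\alpha_t$ | Discount $(1-\beta)^{n-t}$, for $1\le t\le n$ |
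| $\Lambda_t$ | Discounted time $\sum_{s=1}^t\alpha_s$, with $\Lambda=\Lambda_n$ |
| $x_k(t)$ | Discounted count $\omega_k^{-1}\sum_{s=1}^t\alpha_sX_k(s)$, zero for $t\le0$ |
| $\mu_k$ | $\mathbb E[x_k(n)]$ |
| $L$ | Independent lag with $\mathbb P(L=m\tau)=2^{-m}$ for $m\ge1$ |

Each $x_k$ is nondecreasing and grows by at most one per round. Also, $\mathbb E L=2\tau$.

The lower bounds use two standard facts [18, Chapter 2].

* The divergence between Bernoulli laws satisfies $\mathrm{KL}(q\,\|\,q')\le(q-q')^2/(q'(1-q'))$.
* If two laws have divergence at most $1/2$, Pinsker's inequality bounds their total variation distance by $1/2$. Every test between them then has average error probability at least $1/4$.

## B Proofs

### B.1 Proof of Theorem 3.2

**Lemma B.1 (Linearization).** Let $p_k=1/N$. Suppose a static policy has a positive rate vector $\mathbf r$ and always maximizes $w(S)$, where $w_k=c/r_k^2$ for some $c>0$. Then $\mathbf r=\mathbf r^*$. For any policy, put
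$$\ell_t=\mathbb E\Big[\max_{S\in C_t}w(S)-w(S_t)\Big].$$
Then
$$D_T\ge\frac{\sum_{t\le T}\ell_t}{\sum_kw_k},
\qquad
\frac{H(\bar{\mathbf r})}{H(\mathbf r^*)}-1\ge\frac{\sum_{t\le T}\ell_t}{T\langle w,\mathbf r^*\rangle}.$$

*Proof.* By convexity, $H(\mathbf r')\ge H(\mathbf r)+\langle w,\mathbf r-\mathbf r'\rangle/(cN^2)$ for every $\mathbf r'\ge0$. The inner product is nonnegative for $\mathbf r'\in\mathcal R$, so $\mathbf r=\mathbf r^*$. Moreover,
$$\sum_{t\le T}\ell_t=T\langle w,\mathbf r^*-\bar{\mathbf r}\rangle,
\qquad H(\mathbf r^*)=\frac{\langle w,\mathbf r^*\rangle}{cN^2}.$$
The two claims follow by taking $\mathbf r'=\bar{\mathbf r}+(D_T/T)\mathbf 1$ and $\mathbf r'=\bar{\mathbf r}$. ∎

**The system.** Put
$$q_i=\frac K{8N}\Big(1+\frac iN\Big),\qquad i=1,\dots,N.$$
Let $\sigma$ be a uniformly random permutation, and call $\sigma(k)$ the *rank* of client $k$. A *draw* makes each client $k$ available independently with probability $q_{\sigma(k)}$, and picks an independent budget uniformly from $\{1,\dots,K\}$.

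Round 1 uses a fresh draw. Each later round uses a fresh draw with probability $1/\tau$ and otherwise repeats the previous one. For every fixed $\sigma$, Assumption 1 holds because $(1-1/\tau)^\tau\le1/2$.

**The optimal rate.** Consider the static policy that fills the budget with available clients in increasing order of rank. Let $Y_i$ be the number of available clients of rank below $i$. The client of rank $i$ has rate
$$\rho_i=q_iu_i,\qquad u_i=\mathbb E(1-Y_i/K)_+.$$
Since $\mathbb EY_i\le K/4$, we have $3/4\le u_i\le1$. Hence $3K/(32N)\le\rho_i\le K/(4N)$. Also $0\le u_i-u_{i+1}\le q_i/K$, so
$$\rho_{i+1}-\rho_i\ge\frac34\cdot\frac K{8N^2}-\frac{q_i^2}K\ge\frac K{32N^2}.$$

Give rank $i$ the score $(4N\rho_i/K)^{-2}$, which lies in $[1,8]$. The derivative of $z^{-2}$ is at most $-2$ on $(0,1]$. Scores therefore decrease with rank, and ranks at distance $d$ have scores differing by at least $d/(4N)$. Let $w$ be the resulting vector of client scores. The priority policy maximizes $w(S)$, so Lemma B.1 applies.

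**Reduction to pairwise comparisons.** Fix $t$. Let $\mathcal G$ consist of the policy's seed, the redraw times up to $t$, all draws preceding the one in force at time $t$, and $A_t$. The selection $S_t$ is determined by $\mathcal G$ and $K_t$. The budget $K_t$ is independent of $(\sigma,\mathcal G)$.

Put $\hat w=\mathbb E[w\mid\mathcal G]$. Let $\mathrm{top}_m(u)$ be the sum of the $\min\{m,|A_t|\}$ largest entries of $u$ on $A_t$. Given $\mathcal G$ and $K_t=m$, the policy's expected score is at most $\mathrm{top}_m(\hat w)$. When $|A_t|\le K+1$, every vector $u$ satisfies
$$\sum_{m=1}^K\mathrm{top}_m(u)=(K+1-|A_t|)\,u(A_t)+\sum_{\{k,l\}\subseteq A_t}\max\{u_k,u_l\},$$
because both sides count the $i$th largest entry $K+1-i$ times.

Apply this identity to $w$ and to $\hat w$. The linear terms cancel in conditional expectation. Discarding the nonnegative loss on $\{|A_t|>K+1\}$ gives
$$\mathbb E_\sigma\ell_t\ge\frac1K\sum_{\{k,l\}}\mathbb E\Big[\mathbf 1_{\mathcal E_{kl}}\,|w_k-w_l|\,\mathbf 1\{\hat w\text{ orders }k,l\text{ incorrectly}\}\Big].\tag{3}$$
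Here $\mathcal E_{kl}=\{k,l\in A_t,\ |A_t|\le K+1\}$, and ties in $\hat w$ are broken by client index.

**Testing one pair.** Fix $k,l$. Pair each permutation with the one that swaps their ranks, and let $d$ be the distance between the two ranks. The event $\mathcal E_{kl}$ has the same probability under both permutations. By Markov's inequality for the number of other available clients, this probability is at least $\frac34(K/(8N))^2$.

Conditionally on $\mathcal E_{kl}$, the set $A_t$ has the same law under both permutations. Each earlier draw contributes divergence at most
$$2\cdot\frac{(Kd/(8N^2))^2}{\frac34\cdot K/(8N)}=\frac{Kd^2}{3N^3}.$$
The expected number of earlier draws is $(t-1)/\tau$. So whenever $t-1\le\tau N^3/(Kd^2)$, the two conditional laws of $\mathcal G$ have divergence at most $1/3$. The order given by $\hat w$ is then incorrect with average probability at least $1/4$.

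**Summation.** Restrict (3) to $N/\sqrt M\le d\le N/2$. For each such $d$ there are at least $N/2$ pairs of ranks. Since $\tau N^3/(Kd^2)\le T$, at least $\tau N^3/(Kd^2)$ rounds meet the condition above. Therefore
$$\sum_{t\le T}\mathbb E_\sigma\ell_t
\ge\sum_d\frac N2\cdot\frac{\tau N^3}{Kd^2}\cdot\frac1K\cdot\frac{3K^2}{256N^2}\cdot\frac d{4N}\cdot\frac14
=\frac{3\tau N}{8192}\sum_d\frac1d.$$
The last sum is at least $\log(\sqrt M/4)\ge\frac14\log M$. Some fixed permutation thus has $\sum_t\ell_t\ge\frac3{32768}\tau N\log M$. Lemma B.1, with $\sum_kw_k\le8N$ and $\langle w,\mathbf r^*\rangle\le2K$, gives both bounds. ∎

### B.2 Proof of Theorem 3.3

**Outline.** On a matroid, F3AST is greedy for every nonnegative decreasing function of the counts at once. We may therefore analyze it with a potential that depends on quantities it does not know. We use a mixture of $N$ linear functions, one for each client. The factor $\log N$ is the price of singling out one of them.

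**Lemma B.2 (Order invariance).** Under Assumption 2, for every $t\le n$ and every nonnegative nonincreasing function $g$, the set selected by F3AST maximizes $\sum_{k\in S}g(x_k(t-1))$ over $S\in C_t$.

*Proof.* For $\beta>0$ and $1\le t\le n$, unrolling (2) gives
$$\frac{r_k(t)}{p_k}=(1-\beta)^t+\frac{\beta\,x_k(t)}{p_{\min}\alpha_t}.$$
For $\beta=0$, the ratio equals $(1+x_k(t)/p_{\min})/(t+1)$. At $t=0$ all ratios equal one and all counts are zero. So the scores $w_k$ in (2) are a common positive, strictly decreasing function of $x_k(t-1)$.

Write $w(S)=\int_0^\infty|S\cap\{k:w_k>c\}|\,dc$. These level sets are nested. Extending bases along the chain produces an independent set that meets every level set in a basis. Hence every maximizer of $w(S)$ has this property. Each nonempty set $\{k:g(x_k(t-1))>c\}$ belongs to the same chain, so the same integral formula proves the claim. ∎

**Lemma B.3 (Dependence between rounds).** Let $f$ map configurations to $[0,1]$, and let $g$ be nonnegative and nonincreasing. For every policy and every $t\le n$,
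$$\mathbb E\big[f(C_t)\,g(x_k(t-1)+1)\big]\ge\pi(f)\,\mathbb E\big[g(x_k(t-1)+L)\big].$$

*Proof.* Extend the stationary chain to all integer times. Write $P^\tau=\frac12\Pi+\frac12Q$, where every row of $\Pi$ is $\pi$. The matrix $Q$ is stochastic, and $\pi Q=\pi$.

Put $G_m=g(x_k(t-m\tau)+m\tau)$. This variable is determined by the seed and the configurations up to time $t-m\tau$. Since $x_k$ grows by at most one per round,
$$g(x_k(t-1)+1)\ge G_1\ge G_2\ge\cdots\ge0.$$
Let $I_m=\mathbb E[(Q^{m-1}f)(C_{t-(m-1)\tau})\,G_m]$. The Markov property gives
$$I_m=\tfrac12\pi(f)\,\mathbb EG_m+\tfrac12\mathbb E[(Q^mf)(C_{t-m\tau})\,G_m]\ge\tfrac12\pi(f)\,\mathbb EG_m+\tfrac12I_{m+1}.$$
The left side of the lemma is therefore at least $I_1\ge\pi(f)\sum_m2^{-m}\mathbb EG_m$. Finally, $G_m\ge g(x_k(t-1)+m\tau)$ because $x_k$ is nondecreasing. ∎

**Lemma B.4 (Potentials).** Let $\psi(\lambda,x)$ be differentiable on $[0,\infty)^2$, convex in each argument, and nonincreasing in $x$. Suppose there are numbers $\phi_k$ such that, for all $\lambda$, $x$ and $k$,
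$$\partial_\lambda\psi(\lambda,x)+\theta_k\,\mathbb E\,\partial_x\psi(\lambda,x+L)\le\phi_k.\tag{4}$$
Then F3AST satisfies
$$\sum_kp_k\,\mathbb E\,\psi(\Lambda,x_k(n))\le\psi(0,0)+\Lambda\sum_kp_k\phi_k.$$

*Proof.* Put $g_t=-\partial_x\psi(\Lambda_t,\cdot)$, which is nonnegative and nonincreasing. Increase the first argument and then the second. Convexity and $\alpha_t/\omega_k\le1$ give
$$\psi(\Lambda_t,x_k(t))-\psi(\Lambda_{t-1},x_k(t-1))
\le\alpha_t\Big[\partial_\lambda\psi(\Lambda_t,x_k(t-1))-\frac{X_k(t)}{\omega_k}\,g_t(x_k(t-1)+1)\Big].$$

Let $f_k(C)$ be the probability that an optimal static policy selects $k$ in configuration $C$, so that $\pi(f_k)=r_k^*$. Lemma B.2 gives
$$\sum_kX_k(t)\,g_t(x_k(t-1)+1)\ge\sum_kf_k(C_t)\,g_t(x_k(t-1)+1).\tag{5}$$
By Lemma B.3, the right side has expectation at least $\sum_kr_k^*\,\mathbb Eg_t(x_k(t-1)+L)$.

Multiply the first display by $p_k$, sum over $k$, and take expectations. Since $p_k/\omega_k=p_{\min}$ and $p_{\min}r_k^*=p_k\theta_k$, condition (4) bounds the result by $\alpha_t\sum_kp_k\phi_k$. Summing over $t$ proves the lemma. ∎

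*Proof of Theorem 3.3.* Set
$$B_1=100\tau\big(1+\log(1/p_{\min})\big),\qquad B_2=12\tau+10\tau\log(1+p_{\min}KT/\tau).$$
We first prove that, for each $B\in\{B_1,B_2\}$ and every $v\in(0,\infty)^N$,
$$\sum_kp_k\big(2\Lambda\sqrt{v_k}-v_k\mu_k\big)\le\Lambda\sum_k\frac{p_k}{\theta_k}+B\sum_kp_kv_k.\tag{6}$$

**Step 1: Dyadic pieces.** For $V\in\{2^i:i\in\mathbb Z\}$ and $\theta>0$, define
$$F(a)=2\sqrt{V+a}-2\sqrt V-\theta a,\qquad 0\le a\le V.$$
Its maximum, attained at a point $a^*$, is $\phi_V(\theta)=\int_V^{2V}(s^{-1/2}-\theta)_+\,ds$. These maxima satisfy $\sum_V\phi_V(\theta)=1/\theta$. We claim that
$$F(a)\le\phi_V(\theta)-\frac\theta{24V}(a-a^*)^2.\tag{7}$$

If $\theta\le2V^{-1/2}$, then $F''\le-V^{-3/2}/6\le-\theta/(12V)$, and (7) follows from strong concavity. Otherwise $F'\le-\theta/2$. In that case $a^*=0$, $\phi_V(\theta)=0$, and $F(a)\le-\theta a/2\le-\theta a^2/(2V)$.

**Step 2: A mixture over clients.** Fix $V$ and put
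$$a_j=\min\{(v_j-V)_+,V\},\qquad b_j=2\sqrt{V+a_j}-2\sqrt V,\qquad\eta=\frac1{50\tau V}.$$
Consider
$$\psi(\lambda,x)=\frac1\eta\log\sum_jp_j\,e^{\eta(\lambda b_j-xa_j)}.$$
This function is convex, nonincreasing in $x$, and zero at the origin. For fixed $\lambda$, let $\nu_x$ be the distribution on clients proportional to the summands. Then
$$\partial_\lambda\psi=\nu_x(b),\qquad\partial_x\psi=-\nu_x(a),\qquad\partial_x^2\psi=\eta\operatorname{Var}_{\nu_x}(a).$$

Fix $\theta>0$, take $a^*$ from Step 1, and put $W=\nu_x((a-a^*)^2)$. Since $0\le a_j\le V$, we have $\nu_{x+s}(j)\le e^{\eta Vs}\nu_x(j)$ for $s\ge0$. Thus $\operatorname{Var}_{\nu_{x+s}}(a)\le e^{\eta Vs}W$. Integrating over $s\in[0,L]$ gives
$$\partial_x\psi(\lambda,x+L)\le-\nu_x(a)+\frac{e^{\eta VL}-1}V\,W.$$
With $z=e^{1/50}\le50/49$, we have $\mathbb Ee^{\eta VL}=z/(2-z)\le25/24$. Together with (7), this yields
$$\partial_\lambda\psi(\lambda,x)+\theta\,\mathbb E\,\partial_x\psi(\lambda,x+L)\le\nu_x(b-\theta a)+\frac{\theta W}{24V}\le\phi_V(\theta).$$
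So Lemma B.4 applies with $\phi_k=\phi_V(\theta_k)$.

**Step 3: Proof of (6) with $B_1$.** Let $m_V=\sum_{k:v_k>V}p_k$. For a client with $v_k>V$, keeping only the summand $j=k$ gives
$$\psi(\Lambda,x)\ge\Lambda b_k-xa_k-\eta^{-1}\log(1/p_{\min}).$$
A client with $v_k\le V$ has $a_k=b_k=0$. Keeping the summands of all such clients gives $\psi(\Lambda,x)\ge\eta^{-1}\log(1-m_V)$. Since $-(1-m_V)\log(1-m_V)\le m_V$, Lemma B.4 implies
$$\sum_kp_k(\Lambda b_k-a_k\mu_k)\le\Lambda\sum_kp_k\phi_V(\theta_k)+50\tau Vm_V\big(1+\log(1/p_{\min})\big).$$

Now sum over $V$. The pieces $a_k$ sum to $v_k$, and the pieces $b_k$ sum to $2\sqrt{v_k}$. Also,
$$\sum_VVm_V=\sum_kp_k\sum_{V<v_k}V\le2\sum_kp_kv_k.$$
This proves (6) with $B=B_1$.

**Step 4: Proof of (6) with $B_2$.** Define
$$y(x)=x+12\tau+10\tau\log\Big(1+\frac x{10\tau}\Big),\qquad g=\frac{y'}{y^2},\qquad\psi(\lambda,x)=\frac{\lambda^2}{y(x)}.\tag{8}$$
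Both $y'$ and $y^{-2}$ are positive, decreasing and convex, so $g$ is too. Put $u=4\tau/(x+12\tau)\le1/3$. Since $y'\le2$, we have $y(x+2\tau)\le(1+u)y(x)$. Also $y'(x+2\tau)=1+\frac52u\ge(1+u)^2$. Jensen's inequality therefore gives
$$\mathbb Eg(x+L)\ge g(x+2\tau)\ge y(x)^{-2}.$$

The left side of (4) is thus at most $2\lambda/y(x)-\theta_k\lambda^2/y(x)^2\le1/\theta_k$. Lemma B.4 and convexity of $1/y$ give
$$\sum_kp_k\frac{\Lambda^2}{y(\mu_k)}\le\Lambda\sum_k\frac{p_k}{\theta_k}.\tag{9}$$

Let $\bar\mu=\sum_kp_k\mu_k\le p_{\min}KT$, and put
$$\tilde y_k=y(\bar\mu)+y'(\bar\mu)(\mu_k-\bar\mu),\qquad z_k=y(\bar\mu)+\mu_k-\bar\mu.$$
Concavity gives $\tilde y_k\ge y(\mu_k)>0$, and the definition of $y$ gives $z_k\le\mu_k+B_2$. With $\gamma=1/y'(\bar\mu)\in(0,1)$, we have $z_k=\gamma\tilde y_k+(1-\gamma)\sum_jp_j\tilde y_j$. By convexity of the reciprocal,
$$\sum_k\frac{p_k}{\mu_k+B_2}\le\sum_k\frac{p_k}{z_k}\le\sum_k\frac{p_k}{\tilde y_k}\le\sum_k\frac{p_k}{y(\mu_k)}.$$
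Combining this with (9) and $2\Lambda\sqrt{v_k}-v_k(\mu_k+B_2)\le\Lambda^2/(\mu_k+B_2)$ proves (6) with $B=B_2$.

**Step 5: Removing the discount.** For any sequence $(e_t)$, the sums $Z_n=\sum_{t\le n}(1-\beta)^{n-t}e_t$ satisfy
$$\sum_{t\le T}e_t=Z_T+\beta\sum_{n<T}Z_n.\tag{10}$$
Take $B=\min\{B_1,B_2\}$ and
$$e_t=\sum_kp_k\Big(2\sqrt{v_k}-v_k\frac{\mathbb EX_k(t)}{\omega_k}-\frac1{\theta_k}\Big).$$
Inequality (6) says that $Z_n\le B\sum_kp_kv_k$ for every $n\le T$. With $D=(1+\beta T)B$, identity (10) gives
$$\sum_kp_k\Big[2\sqrt{v_k}-v_k\Big(\frac{\bar r_k}{\omega_k}+\frac DT\Big)\Big]\le\sum_k\frac{p_k}{\theta_k}.$$

Choose the deterministic vector $v_k=(\bar r_k/\omega_k+D/T)^{-2}$ and multiply by $p_{\min}$. The result is $H(\bar{\mathbf r}+D\boldsymbol\omega/T)\le H(\mathbf r^*)$. Hence $D_T\le(1+\beta T)\min\{B_1,B_2\}$, which implies the theorem. ∎

### B.3 Proof of Corollary 3.4

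Take $\psi(\lambda,x)=\exp\big((\lambda\rho/2-x)/(4\tau)\big)$. We have $\theta_k\ge\rho$ and $\mathbb Ee^{-L/(4\tau)}\ge e^{-1/2}>1/2$, so (4) holds with $\phi_k=0$. Lemma B.4 gives $\mathbb E\psi(\Lambda,x_k(n))\le N$ for every $k$. By Jensen's inequality,
$$\Lambda\rho/2-\mu_k\le4\tau\log N.$$
Identity (10), with $e_t=\rho/2-\mathbb EX_k(t)$, gives $T(\rho/2-\bar r_k)\le8\tau\log N$. Hence $\bar r_k\ge\rho/4$.

It follows that $\bar r_k+D_T/T\le(1+4D_T/(\rho T))\,\bar r_k$ for every $k$, which proves the first claim. The minimax statement then follows from Theorems 3.2 and 3.3. ∎

### B.4 Proof of Theorem 3.5

**Part (a).** Use undiscounted counts, so that $\beta=0$. With $g$ from (8), select
$$S_t\in\arg\max_{S\in C_t}\sum_{k\in S}g(x_k(t-1)+1).$$
The proof of Lemma B.4 used the selection rule and Assumption 2 only to obtain (5). For the potential in (8), we have $g_t=\Lambda_t^2g$, so this policy satisfies (5) by definition. Steps 4 and 5 then give $D_T\le B_2$.

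**Part (b): The system.** Put $J=\lceil N/4\rceil$ and $m=N-2J-2$, so that $m\ge0.4N\ge40$. Let $\Gamma=\{0,2^{-J},\dots,1-2^{-J}\}$. The unknown parameter $\zeta$ is uniform on $\Gamma^m$. There are three kinds of clients, with the following scores in $[1,2]$.

| Clients | Score |
|---|---|
| Main client $i$, for $1\le i\le m$ | $w_i=1+\zeta_i/m$ |
| Digit client $(j,e)$, for $1\le j\le J$ and $e\in\{0,1\}$ | $w_{(j,e)}=1+e2^{-j}/m$ |
| Carry client $o_e$, for $e\in\{0,1\}$ | $w_{o_e}=1+e/m$ |

For $a=\sum_ja_j2^{-j}\in\Gamma$, let $U(a)=\{(j,a_j):1\le j\le J\}$. Then $w(U(a))=J+a/m$.

Given $\zeta$, rounds are independent. With probability $1/4$, a round is *contested*. Draw a main client $i$ and two points $a,z\in\Gamma$, uniformly and independently. Write $a+z=e+b$ with $e\in\{0,1\}$ and $b\in\Gamma$. The server may select a subset of either
$$S'=\{i\}\cup U(a)\qquad\text{or}\qquad S''=\{o_e\}\cup U(b).$$
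These sets satisfy $w(S')-w(S'')=(\zeta_i-z)/m$.

Consider the rule that selects $S'$ when $z<\zeta_i$ and $S''$ otherwise. Let $\gamma_k$ be the probability that it selects client $k$ in a contested round. In an uncontested round, any set of available clients may be selected, and clients are available independently with probabilities
$$q_k=\frac{2w_k^{-1/2}-\gamma_k}3\in\Big[\frac{\sqrt2-1}3,\frac23\Big].$$

Following the rule in contested rounds, and selecting all available clients otherwise, always maximizes $w(S)$. It gives client $k$ the rate $\frac14\gamma_k+\frac34q_k=\frac12w_k^{-1/2}$. So Lemma B.1 applies. We reveal the type of each round and the variables $(i,a,z)$ to the policy, which can only help it.

**Information per round.** Given $(i,z)$, each of $a$ and $b$ is uniform on $\Gamma$. Every digit client therefore has $\gamma_k=1/2$, whatever $\zeta$ is. A main client has $\gamma_i=\zeta_i/m$.

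Changing one coordinate $\zeta_i$ by $\delta$ changes the rule's decision with probability $\delta/m$. It thus affects only $q_i$, $q_{o_0}$ and $q_{o_1}$, each by at most $2\delta/(3m)$. The law of a contested configuration does not depend on $\zeta$. Since $q_k(1-q_k)>1/9$, the divergence per round is at most $12\delta^2/m^2$.

**Loss per round.** Fix $t$ with $N^2\le t\le4^J$. Choose a power of two $\delta$ with
$$\frac m{10\sqrt t}<\delta\le\frac m{5\sqrt t}.$$
Then $4\cdot2^{-J}\le\delta\le1/5$. Condition on round $t$ being contested with main client $i$. Pair the parameters by flipping the binary digit of $\zeta_i$ of value $\delta$, so that the two values in a pair are $s$ and $s+\delta$. The two laws of the history have divergence at most $12t\delta^2/m^2<1/2$.

With probability $\delta/2$, the current $z$ lies in $[s+\delta/4,s+3\delta/4)$. On this event, selecting a subset of $S'$ loses at least $\delta/(4m)$ under the first parameter. Selecting a subset of $S''$ loses at least as much under the second. The testing bound of Appendix A gives
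$$\mathbb E_\zeta\ell_t\ge\frac14\cdot\frac\delta2\cdot\frac14\cdot\frac\delta{4m}\ge\frac m{12800\,t}.$$

Sum over $N^2\le t\le\min\{T,4^J\}$, and apply Lemma B.1 with $\sum_kw_k\le2N$. Some fixed $\zeta$ satisfies
$$D_T\ge\frac m{25600N}\log\frac{\min\{T,4^J\}}{N^2}\ge10^{-5}\log\frac{\min\{T,2^{N/2}\}}{N^2}.\qquad∎$$
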